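# Cross-Record Mechanisms for Differentially-Private Vertical Federated Learning: A Strict Hierarchy for Three Participants

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vertical federated learning, participants hold different attributes of the same records and protect them by perturbing the matrices they exchange. Matrix-valued mechanisms rest on the idea that a batch should be treated as a whole. We show that combining records can change the sample complexity of learning exponentially. Our setting has three participants who communicate in public under information-theoretic $(\epsilon,\delta)$-differential privacy, with $\epsilon\le1$. For every fixed $r$, we prove the existence of a concept class on $O(d^2)$-bit records that is PAC learnable under every distribution from $O(d^2)$ records, at constant accuracy and $\epsilon$. Each participant releases one noisy bit per block of $r+1$ records. If the records are divided in advance into blocks of size $r$, and two participants must compute each message from a single block, then $\Omega(\min\{2^d/d,1/\delta\})$ records are necessary, for any noise and any number of rounds. When each batch is used once, a similar exponential bound holds for Gaussian releases with arbitrary covariance, bounded whitened sensitivity, and overlapping features of degree at most $(r+3)/4$.

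## 1 Introduction

Data about one person is often spread over several organizations. A bank, a hospital and an insurer may describe the same customers, and may wish to train a predictor on all their attributes. In vertical federated learning, each organization computes features of its own attributes and sends them to a server. Noise is added so that the exchange is differentially private [2].

The features of a batch form a matrix with one row per record. Yang et al. [1] argue that a mechanism loses utility by ignoring this structure. They propose the Matrix Gaussian Mechanism (MGM), whose noise is correlated across rows and columns, and apply it to vertical federated learning. Their work raises a basic question: can treating records jointly make a problem learnable when treating them separately cannot?

Two obstacles stand in the way of an answer. Separate treatment is already powerful, because the server can compare the noisy features with its own raw attributes across the whole dataset. Joint treatment appears weak, because nobody sees even one complete record.

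In this work, we show that the answer is yes for three participants, and that the gain recurs at every block size. The construction resembles a rigid motion. Points with positions $u$ have velocities $v=a\times u+e$, where $a$ and $e$ are unknown. Participant $p$ sees only the coordinates $(u_p,v_p)$. Private features of one point are useless, even to a server that tries every $(a,e)$. Two points, however, satisfy
$$\sum_{p=1}^3(u_p-u'_p)(v_p-v'_p)=0,$$
and each participant can compute one summand. We work over a finite field and let $e$ vary polynomially with a tag attached to the record. The first usable relation then involves $r+1$ records.

Our contributions are as follows. First, we construct a concept class that is learned under every distribution, with pure differential privacy, from features of $r+1$ records (Theorem 2). Second, we prove that fixed disjoint blocks of $r$ records require $\Omega_r(\min\{2^d/d,1/\delta\})$ records, even with unlimited interaction and a server that runs any private algorithm (Theorem 3). Finally, we prove a corresponding bound for single-pass Gaussian mechanisms whose features overlap arbitrarily (Theorem 4). For a suitable $r$, this covers noisy feature matrices, Gram matrices, and tensors of any fixed order.

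The results concern sample complexity in the realizable setting. The class uses a set obtained by the probabilistic method, and we do not claim that the learner is computationally efficient.

## 2 Related Work

The earlier work that we use falls into two groups.

### 2.1 Primitive Mechanisms

The matrix mechanism [3], the matrix-variate Gaussian mechanism [4] and MGM [1] design additive noise for a given query. Our lower bounds allow the query to be designed as well, and restrict how it combines records. Our positive result uses randomized response [5] and a standard frequency estimator based on random signs, as in Bassily and Smith [6].

The algebra comes from secret sharing. Polynomial masks are due to Shamir [7]. Local multiplication of shares goes back to Ben-Or, Goldwasser and Wigderson [8], and its connection with self-dual codes is studied in [9]. We also use the subspace-evasive sets of Pudlák and Rödl [10], and repeated Cauchy–Schwarz in the manner of Babai, Nisan and Szegedy [11].

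### 2.2 Learning with Differential Privacy

Kasiviswanathan et al. [12] relate locally private learning to statistical queries. The closest result to ours is by Feldman and Ghazi [13]. They prove that statistical queries on $r+1$ samples are exponentially stronger than queries on $r$ samples for distribution-free PAC learning. Section 7.2 explains why their theorem does not transfer directly to vertical data. The factorization of interactive transcripts that we use is standard; see, for example, [14].

Dwork and Nissim [15] introduced private analysis of vertically partitioned databases. McGregor et al. [16] and Haitner et al. [17] prove lower bounds for two-party inner products. Recent work studies optimal rates for vertical linear regression [18] and covariance estimation [19]. These results concern particular estimation problems. To our knowledge, a hierarchy of PAC learnability by feature order has not been published for the vertical model.

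## 3 Preliminaries

This section fixes the model and the two restricted families of protocols.

### 3.1 Differential Privacy

There are $n$ records. Participant $p\in\{1,2,3\}$ holds the *entry* $w_p$ of each record $w=(w_1,w_2,w_3)$, and entries range over finite sets. The participants broadcast finitely many messages, using private and public coins. The *transcript* $\pi$ consists of the messages and the public coins. There are no private channels or computational assumptions.

**Definition 1 (Differential privacy).** A protocol is $(\epsilon,\delta)$-private if, for all inputs $X,X'$ that differ in one entry of one participant, and every set $\mathcal O$ of transcripts,
$$\Pr(\pi\in\mathcal O\mid X)\le e^\epsilon\Pr(\pi\in\mathcal O\mid X')+\delta.$$

We assume $0<\epsilon\le1$ throughout. In PAC learning, the records are drawn independently from an unknown distribution and labeled by an unknown $h\in\mathcal H$. The hypothesis $\hat h$ is computed from the transcript. Its error is $\Pr(\hat h(w)\ne h(w))$ on a fresh record. Our learner needs the label only in the entry of participant 3. Our lower bounds include it in all three entries.

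### 3.2 Relevant Definitions and Lemmas

**Definition 2 (Block protocol of order $r$).** The records are partitioned in advance into blocks of size at most $r$. For each block, one participant is designated its *server*, and the other two are its *senders*. Each message is computed from the transcript so far and one of the following:

1. the speaker's entries in one block of which it is a sender, with private coins reserved for that block;
2. all the speaker's entries in the blocks of which it is the server, with private coins reserved for that role.

Blocks may be revisited any number of times, and messages may have any length.

A function of the records has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ records. A feature matrix has degree at most 1, and a kernel matrix has degree at most 2.

**Definition 3 (Gaussian protocol of degree $k$ and sensitivity $\mu$).** The records are partitioned in advance into batches of any size, each with a designated server. The batches are processed in order, once each. On a batch, each of the two senders broadcasts $\Phi_p+Z_p$, where:

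1. $\Phi_p$ is a vector-valued function of degree at most $k$ of its entries in the batch;
2. $Z_p\sim\mathcal N(0,\Sigma_p)$ is fresh noise, with $\Sigma_p$ positive definite;
3. changing one entry moves $\Sigma_p^{-1/2}\Phi_p$ by at most $\mu$ in Euclidean norm.

Both $\Phi_p$ and $\Sigma_p$ may depend on public coins and on the transcript of earlier batches. The server then broadcasts any message computed from the transcript and its entries in all the batches it has served.

Transcript laws have densities with respect to a common measure. Grouping the conditional densities of the messages by speaker gives
$$\operatorname{dens}(\pi\mid X)=\prod_{p=1}^3A_p(\pi,X_p),\tag{1}$$
where $X_p$ is the input of participant $p$. We write $\Pi(D)$ for the transcript law on $n$ independent records from $D$, and $\mathrm{TV}$ for total variation distance.

**Lemma 1 (Product tests).** *Suppose that*
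$$\Big|\mathbb E_D\prod_pf_p(w_p)-\mathbb E_{D'}\prod_pf_p(w_p)\Big|\le\tau$$
*for all $[0,1]$-valued $f_1,f_2,f_3$. Then every $(\epsilon,\delta)$-private protocol satisfies*
$$\mathrm{TV}(\Pi(D),\Pi(D'))\le n(e^{3\epsilon}\tau+3\delta).$$

*Proof.* Replace the records one at a time, conditioning on all the others. By (1), the density as a function of the remaining record is $\prod_pA_p(w_p)$, where we suppress $\pi$. Fix a reference record $w^0$ and put
$$\bar A_p(w_p)=\min\{A_p(w_p),\,e^\epsilon A_p(w_p^0)\}.$$
Then
$$0\le\prod_pA_p-\prod_p\bar A_p\le\sum_p(A_p-\bar A_p)\prod_{p'\ne p}A_{p'}.$$
Each summand has integral at most $\delta$, by Definition 1 applied to the replacement of $w_p$ by $w_p^0$. Also,
$$\prod_p\bar A_p(w_p)=e^{3\epsilon}\operatorname{dens}(\pi\mid w^0)\prod_pf_{p,\pi}(w_p)$$
for some $[0,1]$-valued functions $f_{p,\pi}$. One replacement therefore costs at most $e^{3\epsilon}\tau+3\delta$. □

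Table 1 lists the notation of the construction. It is determined by two integers $r,d\ge1$.

**TABLE 1: Notations**

| Symbol | Meaning |
|---|---|
| $N,\ q$ | $N=2^d$ and $q=N^4$ |
| $\mathbb F,\ \mathrm{Tr}$ | the field of size $q$ and its trace to $\mathbb F_2$ |
| $T$ | a fixed set of $N$ elements of $\mathbb F$, called tags |
| $L$ | $12d$, the number of bits in an element of $\mathbb F^3$ |
| $a[l]$ | bit $l$ of $a\in\mathbb F^3$ in a fixed encoding |
| $s$ | $24r+73$ |
| $\theta$ | $\tanh(\epsilon/2)$, which is at least $\epsilon/3$ |

## 4 Cross-Record Mechanism

Our learner uses one primitive. It finds the frequent values of a quantity that the participants hold in additive shares.

**Definition 4 (Cross-Record Mechanism, CRM).** Take $B$ disjoint blocks of equal size. On each block, participant $p$ computes $\Psi_p\in\mathbb F_2^M$ by a fixed rule from its entries and fresh public coins. Put $\Psi=\Psi_1+\Psi_2+\Psi_3$.

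For block $i$, draw a public uniform $\lambda_i\in\mathbb F_2^M$. Participant $p$ computes $(-1)^{\lambda_i\cdot\Psi_p}$, flips it with probability $1/(1+e^\epsilon)$, and broadcasts the result $S_{i,p}$. The *list at level $\eta$* consists of all $\psi\in\mathbb F_2^M$ with
$$\frac1{B\theta^3}\sum_{i=1}^BS_{i,1}S_{i,2}S_{i,3}(-1)^{\lambda_i\cdot\psi}\ge\frac\eta2.\tag{2}$$

**Theorem 1.** *CRM is $(\epsilon,0)$-private. Suppose that the records are i.i.d. and*
$$B\ge18\,\theta^{-6}\eta^{-2}\ln(2^{M+1}/\beta).$$
*With probability at least $1-\beta$, the list contains every $\psi$ with $\Pr(\Psi=\psi)\ge\eta$, and no $\psi$ with $\Pr(\Psi=\psi)<\eta/6$.*

*Proof.* An entry affects only one randomized-response bit, which proves privacy. Each summand in (2) is a sign with expectation
$$\theta^3\,\mathbb E(-1)^{\lambda_i\cdot(\Psi+\psi)}=\theta^3\Pr(\Psi=\psi).$$
By Hoeffding's inequality and a union bound, all $2^M$ estimates have error at most $\eta/3$ with probability at least $1-\beta$. □

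Participant 3 can append the indicator of an event $E$ that it observes. Keeping only the listed values whose indicator is 1 gives the same guarantee for $\Pr(E,\Psi=\psi)$. We call this the list of $\Psi$ *on $E$*.

## 5 Learning with Cross-Record Features

We first build a test that the participants can evaluate in shares, and then use it to define and learn the concept class.

### 5.1 Tubes and Their Test

A *cell* is a pair $m=(u,v)\in\mathbb F^3\times\mathbb F^3$, of which participant $p$ holds $m_p=(u_p,v_p)$. Define
$$g(m)=\sum_{p=1}^3u_pv_p,\qquad e_a(m)=v+a\times u.$$
The field has characteristic two, so addition and subtraction agree. Call an $\mathbb F$-subspace *null* if $g$ vanishes on it. The bilinear form
$$\langle m,m'\rangle_g=g(m+m')+g(m)+g(m')$$
is nondegenerate, so null subspaces have dimension at most 3. The kernel of $e_a$ is null, because $u\cdot(a\times u)=0$.

**Definition 5 (Tube).** A tube is a set
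$$\{(t,m):t\in T,\ m\in R(t)+W\},$$
where $R$ is an $\mathbb F^6$-valued polynomial of degree less than $r$ and $W$ is a null subspace.

Consider an ordered tuple $(t_i,m^{(i)})_{i=0}^r$. If its tags are distinct, set $c_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. Otherwise, set $c_i=1$ at the lexicographically first pair of positions with equal tags, and $c_i=0$ elsewhere. In both cases, $\sum_ic_iR(t_i)=0$ whenever $\deg R<r$. The *check value* of the tuple is
$$\gamma=g\Big(\sum_ic_im^{(i)}\Big)=\sum_{p=1}^3\Big(\sum_ic_iu_p^{(i)}\Big)\Big(\sum_ic_iv_p^{(i)}\Big).\tag{3}$$
Each participant who knows the tags can compute its summand. Every tuple inside a tube has $\gamma=0$.

We also need a set that stays away from all tubes but looks uniform to private protocols.

**Lemma 2.** *There are lists $U_t$ of $N^{10}$ cells, one for each $t\in T$, with the following properties. Write $U=\{(t,m):m\in U_t\}$.*

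1. *Every tube contains fewer than $s$ points of $U$.*
2. *For every $t$ and all $f_1,f_2,f_3:\mathbb F^2\to[-1,1]$, the averages of $\prod_pf_p(m_p)$ over $U_t$ and over $\mathbb F^6$ differ by at most $3/N$.*

*Proof.* Draw all $N^{11}$ cells independently and uniformly. There are at most $q^{6r+18}=N^{24r+72}$ tubes. Each drawn point lies in a given tube with probability at most $q^{-3}=N^{-12}$. Hence property 1 fails with probability at most
$$N^{24r+72}(N^{11}N^{-12})^s=1/N.$$

By multilinearity, property 2 need only be checked for the $2^{3N^8}$ triples of sign functions. By Hoeffding's inequality, it fails with probability at most
$$2N\,2^{3N^8}e^{-9N^8/2}<1/2.$$
The two failure probabilities sum to less than 1. □

We fix these lists from now on.

**Lemma 3.** *Let a distribution on $U$ have all its atoms at most $s^{-4}$. A tuple of $r+1$ independent draws has $\gamma\ne0$ with probability at least $s^{-2r-2}/2$.*

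*Proof.* We claim that any $s^2$ distinct points of $U$ contain an ordered tuple with $\gamma\ne0$. Suppose not. Among these points there are $s$ with equal tags or $s$ with distinct tags.

If the tags are equal, any two of the $s$ points can be placed first in a tuple. Thus $g$ vanishes on all pairwise differences. After the first cell is subtracted, both $g$ and $\langle\cdot,\cdot\rangle_g$ vanish on the resulting cells. Their span is null, so the $s$ points lie in a tube.

If the tags are distinct, subtract the polynomial that interpolates the first $r$ points. This changes no check value and makes the first $r$ cells zero. The tuple consisting of these points and point $i>r$ gives $g(m^{(i)})=0$. The tuple consisting of the first $r-1$ points and points $i,j>r$ then gives
$$c_ic_j\langle m^{(i)},m^{(j)}\rangle_g=0,\qquad c_ic_j\ne0.$$
Again the span is null, and the original $s$ points lie in a tube. Both cases contradict Lemma 2, which proves the claim.

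Finally, $s^2$ independent draws are distinct with probability at least $1/2$. They contain at most $s^{2r+2}$ ordered tuples, all with the same law. A union bound gives the result. □

### 5.2 The Concept Class and Its Learner

A record consists of $L$ cells $m^1,\dots,m^L$ and three tags $t_1,t_2,t_3\in T$. Participant $p$ holds $t_p$ and its coordinates of every cell. The record has $O(d^2)$ bits.

**Definition 6 (The class $\mathcal H_{r,d}$).** Let $a\in\mathbb F^3$, and let $P=(P_1,\dots,P_L)$ be $\mathbb F^3$-valued polynomials of degree less than $r$. The concept $h_{a,P}$ labels a record positive exactly when:

1. its tags have a common value $t$;
2. for every $l$, $(t,m^l)\in U$ if and only if $a[l]=1$;
3. $e_a(m^l)=P_l(t)$ for every $l$ with $a[l]=0$.

On positive records, cell $l$ lies in a tube or in $U$ according to bit $l$ of $a$. Algorithm 1 reads off these bits and then recovers as much of $P$ as it needs.

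---

**Algorithm 1: Learning with CRM**

**Input:** accuracy $\alpha$ and failure probability $\beta$. Put $\rho=\alpha/6$.
**Output:** a hypothesis $\hat h$.

Every list uses fresh blocks and has failure probability $\beta/(2L+3)$.

1. List the label at level $\alpha$. If the positive label is absent, return $\hat h=0$.
2. For each $l$:
   - List $(t,m^l)$ on positive records, at level $\rho s^{-4}$.
   - On blocks of $r+1$ records that are all positive, list $\mathrm{Tr}(\zeta\gamma)$ at level $\rho^{r+1}s^{-2r-2}/4$. Here $\gamma$ is the check value of cell $l$, and $\zeta\in\mathbb F$ is a fresh public uniform element.
   - Set $\hat a[l]=1$ if the first list meets $U$ or the second contains 1. Otherwise set $\hat a[l]=0$.
3. Put $E(w)=(e_{\hat a}(m^l))_{l:\hat a[l]=0}$. List $(t,E(w))$ on positive records, at level $\alpha/(2r)$.
4. On blocks of $r$ positive records with distinct tags, list the polynomial of degree less than $r$ that interpolates their pairs $(t,E(w))$, at level $(\alpha/2)^r$.
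5. If step 4 lists a polynomial, return the concept defined by it and $\hat a$. Otherwise, accept exactly the records that satisfy conditions 1 and 2 for $\hat a$ and whose pair $(t,E(w))$ was listed in step 3.

---

**Theorem 2.** *Let $0<\alpha,\beta<1$. Algorithm 1 is an $(\epsilon,0)$-private block protocol of order $r+1$. For every distribution and every target in $\mathcal H_{r,d}$, its error is at most $\alpha$ with probability at least $1-\beta$. It uses*
$$O_r\big(d^2\epsilon^{-6}\alpha^{-2r-2}\ln(2/\beta)\big)$$
*records.*

*Proof.* Each participant uses its own copy of the tags, and the copies agree on positive records. Each listed quantity is then held in additive shares. This is immediate for $(t,m^l)$. For the others it follows from (3) and the linearity of the trace, of $e_{\hat a}$, and of interpolation at given tags. A participant uses the share zero when its interpolation is undefined. Every entry is used in one randomized-response bit, so the protocol is private.

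Assume that all lists satisfy Theorem 1. If the algorithm stops at step 1, the positive mass is below $\alpha$. Otherwise it is at least $\rho$.

Suppose that $a[l]=0$. On positive records, $(t,m^l)$ lies outside $U$ and inside the tube $\{(t,m):e_a(m)=P_l(t)\}$. Thus $\hat a[l]=0$.

Suppose that $a[l]=1$. The law of $(t,m^l)$ given a positive label is supported on $U$. If it has an atom larger than $s^{-4}$, the first list contains that atom. Otherwise, Lemma 3 shows that the second list contains 1. Hence $\hat a=a$.

The only polynomial that can appear in step 4 is now $(P_l)_{l:a[l]=0}$. If it appears, the output is the target. If it does not, the output accepts only positive records. It misses a positive record only when its tag carries positive mass below $\alpha/(2r)$.

Suppose that the missed mass were at least $\alpha$. Then $r$ independent records would all be missed positives with distinct tags with probability at least
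$$\Big(\alpha-\frac{(r-1)\alpha}{2r}\Big)^r\ge(\alpha/2)^r.$$
Step 4 would then have listed the polynomial. The error is therefore below $\alpha$.

Steps 1 and 2 use $O(d)$ lists with $M=O(d)$. Steps 3 and 4 use two lists with $M=O(rd^2)$, and we fix their sizes in advance by padding. Every level is $\Omega_r(\alpha^{r+1})$. Theorem 1 gives the stated number of records. □

## 6 Privacy and Utility

We now show that protocols of lower order cannot learn this class from polynomially many records when $\delta$ is negligible. Both lower bounds use the same distributions.

### 6.1 Hard Distributions

Draw $\omega=(a,P)$ with $a$ uniform in $(\mathbb F\setminus\{0\})^3$ and all coefficients of $P$ independent and uniform. In each of the following distributions, a uniform tag $t$ and an independent uniform label $b$ are given to all participants. The cells are independent given $(t,b)$.

- Under $Q$, every cell is uniform in $\mathbb F^6$.
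- Under $D_\omega$, cell $l$ is *constrained* if $b=1$ and $a[l]=0$. A constrained cell is uniform on $\{m:e_a(m)=P_l(t)\}$. The other cells are uniform.
- The distribution $D'_\omega$ agrees with $D_\omega$, except that cells with $a[l]=1$ are drawn uniformly from the list $U_t$, for both labels.

For a given protocol, define
$$\mathrm{Adv}=\mathbb E_\omega\mathrm{TV}(\Pi(D_\omega),\Pi(Q)).$$

**Lemma 4.** *Suppose that an $(\epsilon,\delta)$-private protocol has expected error at most $1/3$ for every distribution and every target in $\mathcal H_{r,d}$. Then, for an absolute constant $C$,*
$$1/6\le\mathrm{Adv}+Cn(d/N+\delta).\tag{4}$$

*Proof.* We first bound the probability that $b\ne h_\omega(w)$ under $D'_\omega$, averaged over $\omega$. If $b=1$, this requires a constrained cell to fall in $U_t$. Such a cell is uniform after averaging over $P$, so the probability is at most $LN^{-14}$. If $b=0$, either $a$ has no zero bit or the first cell with $a[l]=0$ satisfies its equation by chance. This has probability at most $(q-1)^{-3}+q^{-3}$.

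Thus replacing the true labels by $b$, in the training records and the test record, changes the average expected error by $O(nN^{-12})$.

Next, condition on $(t,b)$ and apply Lemma 2(2) to one cell at a time. This shows that $D'_\omega$ and $D_\omega$ satisfy the hypothesis of Lemma 1 with $\tau=3L/N$. We may therefore train on $D_\omega$ at a cost of $O(n(d/N+\delta))$, and then on $Q$ at a further cost of $\mathrm{Adv}$.

A hypothesis trained on $Q$ is independent of $\omega$. For fixed $a$, averaging $D'_\omega$ over $P$ makes the test label independent of the test attributes. The average error is then exactly $1/2$, which proves (4). □

The next lemma uses the fact that there are three participants. A constrained cell has three degrees of freedom and the server sees two coordinates, so one direction remains hidden from it.

Consider $n_0\le r$ records and a server. Let $z$ be the server's entries, including the tags and labels. Let $y\in\mathbb F^{4Ln_0}$ be the senders' cell coordinates. Write $\nu_{\omega,z}$ for the law of $y$ given $z$ under $D_\omega$, and $\nu_0$ for the uniform law.

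**Lemma 5.** *The law of $z$ is the same under every $D_\omega$ as under $Q$. If the tags in $z$ are distinct, then every Hilbert-space-valued function $F$ that does not depend on $\omega$ satisfies*
$$\mathbb E_\omega\Big\|\sum_y(\nu_{\omega,z}-\nu_0)(y)F(y)\Big\|^2\le\frac2{q-1}\max_y\|F(y)\|^2.$$

*Proof.* By symmetry, let participant 3 be the server. In a constrained cell, $u$ is uniform and
$$v_3=a_1u_2+a_2u_1+(P_l(t))_3.$$
Since $a_1\ne0$, the pair $(u_3,v_3)$ is uniform. This proves the first claim.

Given this pair, $(u_1,v_1,u_2,v_2)$ is uniform on an affine line with direction
$$\sigma(a)=(a_1,\ a_2a_3,\ a_2,\ a_1a_3).$$
Therefore $\nu_{\omega,z}$ is uniform on a coset of a subspace $H_a$. This subspace is the product of the line $\mathbb F\sigma(a)$ for each constrained cell and $\mathbb F^4$ for each other cell. For fixed $z$, it depends only on $a$.

The values of $P$ at the distinct tags are independent and uniform. Hence $\mathbb E_P\nu_{\omega,z}=\nu_0$, so the coset is uniformly distributed. Expand $F$ in the characters $(-1)^{\mathrm{Tr}(\zeta\cdot y)}$. Parseval's identity gives
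$$\mathbb E_P\Big\|\sum_y(\nu_{\omega,z}-\nu_0)(y)F(y)\Big\|^2=\sum_{0\ne\zeta\in H_a^\perp}\|\hat F(\zeta)\|^2.$$

Fix $\zeta\ne0$, and let $\zeta'\in\mathbb F^4$ be its part in a cell where it is nonzero. Whether or not that cell is constrained, $\zeta\in H_a^\perp$ implies $\zeta'\cdot\sigma(a)=0$. This is a nonzero polynomial equation in $a$ of degree at most 2. By the Schwartz–Zippel lemma, it holds with probability at most $2/(q-1)$. Averaging over $a$ and applying Parseval again completes the proof. □

### 6.2 Block Protocols

**Theorem 3.** *Suppose that an $(\epsilon,\delta)$-private block protocol of order $r$ learns $\mathcal H_{r,d}$ with expected error at most $1/3$, for every distribution and target. Then*
$$n\ge c_r\min\{2^d/d,\ 1/\delta\},$$
*where $c_r>0$ depends only on $r$.*

*Proof.* Add all the servers' entries $z=(z_i)_i$ to the observation, where $i$ ranges over blocks. Treat each sender on each block as a separate speaker. As in (1), the transcript density is a function of $(\pi,z)$ times one factor per block, which depends on $\pi$ and the senders' entries in that block.

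Blocks are independent given $\omega$. After we sum out the senders' entries, the likelihood ratio of $(\pi,z)$ under $D_\omega$ and $Q$ is therefore a product $\prod_i\Lambda_i$. Here $\Lambda_i$ is the likelihood ratio when only block $i$ is changed from $Q$ to $D_\omega$. Consequently,
$$\mathrm{TV}(\Pi(D_\omega),\Pi(Q))\le\mathbb E_Q\Big(1-\prod_i\Lambda_i\Big)_+\le\sum_i\mathbb E_Q(1-\Lambda_i)_+.\tag{5}$$
Each summand is the total variation distance caused by changing only that block.

Fix a block $i$. Its tags collide with probability at most $r^2/N$. Otherwise, condition on $z_i$, whose law does not depend on $\omega$. Let $K(o\mid y)$ be the density of $o=(\pi,z_{-i})$ when the senders' cell coordinates in this block are $y$ and the other blocks follow $Q$. This channel does not depend on $\omega$.

Changing $y$ to $0$ changes at most $2r$ entries. Iterating Definition 1 shows that
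$$\bar K(o\mid y)=\min\{K(o\mid y),\,e^{2r\epsilon}K(o\mid0)\}$$
omits mass at most $\delta'=2re^{2r\epsilon}\delta$. Write $\bar K(o\mid y)=K(o\mid0)F_o(y)$ with $0\le F_o\le e^{2r\epsilon}$. The conditional total variation distance is at most
$$\delta'+\frac12\,\mathbb E_{o\sim K(\cdot\mid0)}\Big|\sum_y(\nu_{\omega,z_i}-\nu_0)(y)F_o(y)\Big|.$$
By Lemma 5 and Cauchy–Schwarz, its average over $\omega$ is at most $\delta'+e^{2r\epsilon}N^{-2}$. Summing in (5) gives
$$\mathrm{Adv}\le n\Big(\frac{r^2}N+\frac{e^{2r\epsilon}}{N^2}+2re^{2r\epsilon}\delta\Big).\tag{6}$$
The theorem follows from (4). □

The same argument gives an explicit testing problem that does not need the set $U$. At constant $\epsilon$, the required block size is a constant fraction of the number of records that suffice.

**Corollary 1.** *Let $r\le d/4$. Consider unlabeled records with a common uniform tag and one cell. The task is to decide whether the cell is uniform, or uniform subject to $e_a(m)=P_1(t)$ for some unknown $\omega$. Under $(\epsilon,0)$-privacy and error probability at most $1/3$, order $r+1$ needs only $O(r\epsilon^{-6})$ records. Order $r$ needs $\Omega(2^d/d^2)$ records.*

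*Proof.* List $\mathrm{Tr}(\zeta\gamma)$ at level $1/3$. This bit is always zero in the constrained case. In the uniform case it equals 1 with probability at least $(1-2/q)/2>1/3$. Theorem 1 gives the upper bound.

The proofs of Lemma 5 and (6) apply unchanged to a single constrained cell. A successful test has $\mathrm{Adv}\ge1/3$, and $e^{2r\epsilon}\le N$. This gives the lower bound. □

### 6.3 Gaussian Protocols

When features overlap, the contribution of one record can depend on the entire batch, and the batch contains information about $\omega$. The next lemma limits what functions of low degree can extract from it.

**Lemma 6.** *Fix $a$. Condition $P$ on its values at a set $T_0$ of tags, and suppose that $|T_0|+2\kappa\le r$. Let $\xi$ consist of at most $n$ records, independent given $P$, with specified positions drawn from $D_{a,P}$ and the rest from $Q$. For every fixed real function $G$ of degree at most $\kappa$,*
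$$\big|\mathbb E_{P,\xi}e^{\mathrm iG(\xi)}-\mathbb E_Qe^{\mathrm iG(\xi)}\big|\le\tau_\kappa:=8n^2(r/N)^{2^{-\kappa}}.$$

*Proof.* We may assume $r\le N$, and we use induction on $\kappa$. For $\kappa=0$, the function is constant.

For $\kappa\ge1$, change the records to $Q$ one at a time. In one step, let $w$ be the record being changed and $\xi'$ the other records. Write $G=G'(w,\xi')+G''(\xi')$, where $G'(w,\cdot)$ has degree at most $\kappa-1$. Put $V_P=D_{a,P}-Q$. The step changes the expectation by at most
$$\mathbb E_{P,\xi'}\Big|\sum_wV_P(w)e^{\mathrm iG'(w,\xi')}\Big|.$$
By Cauchy–Schwarz, the square of this quantity is at most
$$\sum_{w,w'}\mathbb E_{P,\xi'}\Big[V_P(w)V_P(w')\,e^{\mathrm i(G'(w,\xi')-G'(w',\xi'))}\Big].\tag{7}$$

Let $t,t'$ be the tags of $w,w'$. The factor $V_P(w)V_P(w')$ depends on $P$ only through $P(t)$ and $P(t')$. Condition on these values and apply the induction hypothesis with $T_0\cup\{t,t'\}$. Since $\|V_P\|_1\le2$, drawing all of $\xi'$ from $Q$ changes (7) by at most $4\tau_{\kappa-1}$.

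After this change, the exponential is independent of $P$. If $t\notin T_0\cup\{t'\}$, then $P(t)$ is uniform given $P(t')$, so $\mathbb E_P[V_P(w)V_P(w')]=0$. At most $rN$ pairs of tags remain, and each contributes at most $4/N^2$.

Thus (7) is at most $4\tau_{\kappa-1}+4r/N$. The total change over all steps is at most
$$2n\sqrt{\tau_{\kappa-1}+r/N}\le6n^2(r/N)^{2^{-\kappa}}\le\tau_\kappa.\qquad\square$$

**Theorem 4.** *Let $k\ge1$ and $r\ge4k-3$. Suppose that an $(\epsilon,\delta)$-private Gaussian protocol of degree $k$ and sensitivity $\mu$ learns $\mathcal H_{r,d}$ with expected error at most $1/3$, for every distribution and target. Then*
$$n\ge c_{r,\mu}\min\{2^{d/4^k},\ 1/\delta\},$$
*where $c_{r,\mu}>0$ depends only on $r$ and $\mu$.*

*Proof.* Whiten the two senders' releases on each batch and concatenate them. The release becomes $\Phi+Z$ with $Z$ standard Gaussian. Add the servers' entries and coins to the history as they are used.

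Change the records from $D_\omega$ to $Q$ in processing order, and consider one such change. All earlier batches follow $Q$, so their history is independent of $\omega$. Reveal the server's entry $z$ of the changed record, and all the other records $\xi$ of its batch. Given $\omega$, the revealed data have the same law on both sides. Everything after the senders' release is generated by the same channel on both sides. It therefore suffices to compare this release conditionally on the history, $z$ and $\xi$.

Let $y$ be the senders' cell coordinates of the changed record. Put
$$\Delta(y)=\Phi(y,\xi)-\Phi(0,\xi),\qquad \nu=\nu_{\omega,z}-\nu_0.$$
Then $\|\Delta(y)\|^2\le2\mu^2$, and $\Delta(y)$ has degree at most $k-1$ in $\xi$. Define the Gaussian likelihood ratio
$$F_\xi(y)=\exp\big(\langle\Delta(y),Z\rangle-\|\Delta(y)\|^2/2\big),$$
viewed as an element of $L^2$ of the law of $Z$. The conditional total variation distance $\mathcal V$ satisfies
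$$4\mathcal V^2\le\Big\|\sum_y\nu(y)F_\xi(y)\Big\|_{L^2}^2=\sum_{y,y'}\nu(y)\nu(y')e^{\langle\Delta(y),\Delta(y')\rangle}.\tag{8}$$

The exponent in (8) has degree at most $2k-2$ in $\xi$ and lies in $[-2\mu^2,2\mu^2]$. On this interval, $e^x$ agrees with a smooth periodic function. It therefore has an expansion $\sum_jb_je^{\mathrm i\vartheta_jx}$ with $\sum_j|b_j|\le C_\mu$.

Fix the history, $z$, $a$ and $P(t)$, where $t$ is the tag in $z$. This fixes $\nu$. Apply Lemma 6 to each term of the expansion, with $T_0=\{t\}$ and $\kappa=2k-2$. This is allowed because $1+2\kappa\le r$. Since $\|\nu\|_1\le2$, drawing all of $\xi$ from $Q$ changes the expectation of the right side of (8) by at most $4C_\mu\tau_{2k-2}$.

Now $F_\xi$ is independent of $\omega$, and $\|F_\xi(y)\|_{L^2}^2\le e^{2\mu^2}$. Lemma 5, applied to one record, gives
$$4\,\mathbb E\mathcal V^2\le4C_\mu\tau_{2k-2}+\frac{2e^{2\mu^2}}{q-1}.$$
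Taking square roots and summing over the $n$ changes yields
$$\mathrm{Adv}\le C_{r,\mu}\,n^2N^{-2/4^k}.$$
The theorem follows from (4), since $N/d=\Omega(N^{1/4})$. □

## 7 Comparison with Other Mechanisms

Table 2 collects the bounds for $\mathcal H_{r,d}$, with $r$, $\epsilon$, $\mu$ and the accuracy held constant.

**TABLE 2: Comparison of Sample Complexities**

| Protocol | Use of records | Number of records |
|---|---|---|
| Algorithm 1, order $r+1$ | once | $O(d^2)$ |
| Any block protocol of order $r$ | unlimited, fixed blocks | $\Omega(\min\{2^d/d,1/\delta\})$ |
| Any Gaussian protocol of degree $k\le(r+3)/4$ | one pass, overlapping features | $\Omega(\min\{2^{d/4^k},1/\delta\})$ |

### 7.1 Comparison with Matrix Gaussian Mechanism

Suppose that a sender's feature map $\phi$ is fixed or determined by the transcript. The matrix with rows $\phi(x_1),\phi(x_2),\dots$ then has degree at most 1. MGM adds Gaussian noise with Kronecker covariance, and the calibration in [1, Eq. (10)] implies whitened sensitivity at most $\sqrt{2\epsilon}$.

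Theorem 4 with $k=r=1$ therefore applies to every private single-pass protocol in which the senders use MGM in this way. No choice of feature map, covariances or server model avoids its bound. If the noise is independent across rows, Theorem 3 also covers any number of epochs.

Features of two records learn the same class from $O(d^2)$ records, and Gaussian noise suffices for this too. Adding $\mathcal N(0,4/\mu^2)$ to a sign and taking the sign of the result is randomized response, so Algorithm 1 can be run with Gaussian releases of degree $r+1$. On this class, the gain comes from combining records in the query.

### 7.2 Comparison with Multi-Sample Statistical Queries

In the model of Feldman and Ghazi [13], a query is an arbitrary bounded function of several complete records, and the learner sees no raw data. The vertical model differs in both respects. No participant can evaluate an arbitrary function of complete records, which restricts the upper bound. The server sees raw entries of all records, which strengthens the protocols that the lower bound must exclude.

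In particular, if one participant held the complete records, it could act as the server and run the generic private learner of [12]. That learner uses $O(\log|\mathcal H|)$ records at constant accuracy and privacy, so the hierarchy would disappear. For our class, $\log|\mathcal H_{r,d}|=O(rd^2)$. Algorithm 1 attains the same dependence on $d$ without pooling the attributes.

## 8 Conclusion

With three participants, the block size of private features gives a strict, infinite hierarchy for distribution-free PAC learning. Consecutive levels are exponentially separated when $\delta$ is zero or exponentially small. Likewise, single-pass Gaussian protocols of any fixed degree and sensitivity cannot match general private protocols, whatever their noise covariance. The results leave open whether the Gaussian lower bound holds with unlimited reuse of overlapping features, and whether the concept class can be made explicit and efficiently learnable.
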